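# Limits of Stable Federated Learning: the Optimal Trade-off between Model Stability and Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization analyses of Federated Learning (FL) weigh how fast a method converges against how far its model moves when one sample is replaced. Beyond convexity, the standard bounds on this movement grow exponentially with training time. We show that no optimizer can avoid this growth. Consider smooth losses whose empirical risks satisfy the Polyak–Łojasiewicz condition with a sufficiently large condition number $\kappa$. For a large sample size $n$, the best dimension-free mean-square model stability at optimization error $\varepsilon$ is $(1/\varepsilon)^{\Theta(\kappa)}/n^2$. For general smooth losses and gradient norm $\gamma$, it is $e^{\Theta(1/\gamma^2)}/n^2$. Plain gradient descent attains both rates. For smaller $n$, the optimum saturates at $1/N$ up to polynomial factors, where $N$ is the number of clients, and client sampling attains it. The lower bounds hold for identically distributed clients and allow unlimited computation, communication and randomness. They also show that one-shot model averaging can fail for every local optimizer.

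## 1 Introduction

Federated Learning trains a shared model on data that remain with many clients (McMahan et al. 2017). Its algorithms offer many choices, including local steps, server momentum and learning rate schedules. Their effect on generalization is commonly studied through *model stability*, the mean squared change of the trained model when one of the $n$ samples is redrawn (Lei and Ying 2020).

For convex losses, model stability can be made of order $1/n^2$, with a factor polynomial in the inverse accuracy. For non-convex losses, the standard argument loses a factor exponential in the sum of the step sizes (Hardt, Recht, and Singer 2016). The Polyak–Łojasiewicz (PL) condition repairs this if the minimizer is unique, or is selected consistently across datasets (Charles and Papailiopoulos 2018).

The *Libra* framework of Zeng et al. (2024) tunes hyperparameters to minimize a sum of model stability and optimization error. Its authors argue that local steps and momentum improve this sum, and they ask for an optimizer that does well on both terms. Upper bounds for individual methods cannot tell whether such an optimizer exists. That requires knowing the best trade-off over *all* algorithms.

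**Contributions.** We determine this trade-off up to absolute constants in the exponent (Theorem 3). The main result is a lower bound (Theorem 2). It holds on a loss with no spurious stationary points, on which gradient descent converges linearly. On this loss, each constant-factor reduction of the optimization error multiplies the lower bound by $e^{\Omega(\kappa)}$ until it saturates.

Two consequences follow for FL. With a fixed number of clients and full local gradients, the best worst-case value of the Libra sum is $n^{-\Theta(1/\kappa)}$, whatever the local steps, momentum or stopping round (Corollary 1). With many clients, averaging independently trained models leaves an excess population risk of $n^{-O(1/\kappa)}$, whatever the local optimizer (Corollary 2). Appendix A reviews related works.

## 2 Problem Formulation

There are $N$ clients. Client $i$ holds $n/N$ independent samples from a distribution $\mathcal P_i$. Together they form the dataset $\mathcal D=(z_1,\dots,z_n)$. Let $f_i$ be the average loss on client $i$, let $f=\frac1N\sum_i f_i$, and let $F=\mathbb Ef$ be the population risk.

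The class $\mathcal L(L,\Delta)$ contains all losses $\ell:\mathbb R^d\times\mathcal Z\to[0,\infty)$, in any finite dimension $d$, that are $L$-smooth in $x$ and satisfy $\ell(0;z)\le\Delta$. In the subclass $\mathcal L(L,\Delta,\kappa)$, every empirical risk also satisfies the PL inequality
$$\|\nabla f(x)\|^2\ge \frac{2L}{\kappa}\big(f(x)-\inf f\big)\qquad\text{for all }x .$$

An *algorithm* $\mathcal A$ is any measurable map from the functions $f_1,\dots,f_N$ and a random seed to a model. It may be tailored to $\ell$. This covers all federated methods with full local gradients, including those that use momentum, control variates, injected noise or partial participation. Taking $N=n$ covers methods that access individual samples, such as mini-batch local SGD.

**Stability and optimization error.** Let $\tilde{\mathcal D}$ be an independent copy of $\mathcal D$. Let $\mathcal D^{(j)}$ be $\mathcal D$ with $z_j$ replaced by $\tilde z_j$. Using the same seed in all runs, define
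$$\mathrm{Stab}=\frac1n\sum_{j=1}^n\mathbb E\|\mathcal A(\mathcal D)-\mathcal A(\mathcal D^{(j)})\|^2,\qquad \mathrm{Rep}=\mathbb E\|\mathcal A(\mathcal D)-\mathcal A(\tilde{\mathcal D})\|^2 .$$
The first is the on-average model stability. The second measures how well training replicates on fresh data. The optimization error is $\mathcal E_O=\mathbb E[f(\mathcal A(\mathcal D))-\inf f]$.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

## 3 Understanding the Frontier between Model Stability and Optimization

We first record what two simple methods achieve. We then bound every algorithm from below and combine the results.

### 3.1 Establishing the Achievable Trade-offs

**Definition 1 (Stability frontier).** Fix a loss. Among algorithms with $\mathcal E_O\le\varepsilon$ for all client distributions, take the infimum of the worst-case value of $\mathrm{Stab}$. Let $\mathrm{Stab}^*_{\rm PL}(\varepsilon)$ be the supremum of this quantity over $\mathcal L(L,\Delta,\kappa)$. Define $\mathrm{Stab}^*_{\nabla}(\gamma)$ in the same way over $\mathcal L(L,\Delta)$, with the requirement $\mathbb E\|\nabla f(\mathcal A(\mathcal D))\|^2\le\gamma^2$.

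**Theorem 1 (Two baselines).** Let $\ell\in\mathcal L(L,\Delta)$ and $G=L\Delta/\gamma^2\ge1$.

(i) After $t$ rounds from $0$, gradient descent with step $1/L$ has $\mathrm{Stab}\le 8\cdot4^t\Delta/(Ln^2)$. Under PL, $t=\lceil\kappa\log(\Delta/\varepsilon)\rceil$ gives $\mathcal E_O\le\varepsilon$. In general, a uniformly random $t<\lceil2G\rceil$ gives $\mathbb E\|\nabla f\|^2\le\gamma^2$.

(ii) Gradient descent with one random client per round can achieve $\mathbb E\|\nabla f\|^2\le\gamma^2$ with $\mathrm{Stab}\le CG^3\Delta/(LN)$.

The arguments are standard and appear in Appendix B.

### 3.2 Model Stability Lower Bounds

**Theorem 2 (Every accurate algorithm is unstable).** Let $\kappa\ge C$ and $0<\varepsilon\le c\Delta$. There are a loss in $\mathcal L(L,\Delta,\kappa)$ and distributions $\{\mathcal P_\theta\}$ with the following property for all $n$ and $N$. Suppose an algorithm has $\mathcal E_O\le\varepsilon$ whenever all clients sample from the same $\mathcal P_\theta$. Then
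$$\sup_\theta\mathrm{Stab}\ \ge\ \frac{c\,\varepsilon}{L}\min\Big\{\frac{(\Delta/\varepsilon)^{c\kappa}}{n^2},\frac1N\Big\},\qquad 
\sup_\theta\mathrm{Rep}\ \ge\ \frac{c\,\varepsilon}{L}\min\Big\{\frac{(\Delta/\varepsilon)^{c\kappa}}{n},1\Big\}.$$

**Sketch of proof.** Samples are sign vectors. Model coordinates are indexed by *words*, which are lists of guessed signs. An accurate model must put its weight on words of length $R\ge(\Delta/\varepsilon)^{c\kappa}$ that correlate with the sample mean. Long words of this kind reveal which samples were used, so the model must move when a sample is replaced.

The difficulty is to enforce this with a PL loss. From every inaccurate model, the gradient must lead toward such words. We build a recursive *relay* that doubles the word length $\Theta(\kappa)$ times, lowers the objective by only $O(\kappa)$, and has constant slope until it finishes. We chain $\Theta(\log(\Delta/\varepsilon))$ relays and smooth the result with a Moreau envelope. Appendices C and D give the proof.

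**Remark (The hard loss is benign).** The data enter only through a linear term. Hence all clients have the same curvature, and the gradient variance is $O(L\Delta)$ everywhere. Every empirical minimizer has expected excess population risk at most $\Delta/n$. The instability comes from having to choose among the near-minimizers.

### 3.3 The Optimal Trade-off

**Theorem 3 (The frontier).** For $\kappa\ge C$ and $0<\varepsilon\le c\Delta$,
$$\frac{c\,\varepsilon}{L}\min\Big\{\frac{(\Delta/\varepsilon)^{c\kappa}}{n^2},\frac1N\Big\}\le \mathrm{Stab}^*_{\rm PL}(\varepsilon)\le\frac{C\Delta}{L}\min\Big\{\frac{(\Delta/\varepsilon)^{C\kappa}}{n^2},\frac{(\kappa\Delta/\varepsilon)^3}{N}\Big\}.$$
For $G=L\Delta/\gamma^2\ge C$,
$$\frac{c\Delta}{L}\min\Big\{\frac{e^{cG}}{n^2},\frac1N\Big\}\le \mathrm{Stab}^*_{\nabla}(\gamma)\le\frac{C\Delta}{L}\min\Big\{\frac{e^{CG}}{n^2},\frac{G^3}{N}\Big\}.$$

Libra takes a minimum over the rounds of a trajectory, and the best round may depend on the distribution. The next result allows this. Put $\varepsilon_n=c\Delta n^{-C/\kappa}$, with suitable constants.

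**Corollary 1 (Optimal tuning).** For $\kappa\ge C$ and each $n$, there is a loss in $\mathcal L(L,\Delta,\kappa)$ with the following property. Take any collection of at most $n^2$ algorithms, such as pairs of a hyperparameter setting and a stopping round. On some distribution shared by all clients, *every* member has
$$\mathcal E_O>\varepsilon_n\qquad\text{or}\qquad \mathrm{Stab}\ge c\,\varepsilon_n/(LN).$$

**Corollary 2 (Model averaging).** Take the same loss and let $N\ge C\Delta/\varepsilon_n$. Suppose client $i$ computes $x_i$ from its own data and a seed, which may be shared. Assume only that $\mathbb Ef_i(x_i)\le\Delta$ for every $\mathcal P_\theta$. Then, on some distribution shared by all clients,
$$\mathbb EF\Big(\frac1N\sum_ix_i\Big)-\min F\ \ge\ \varepsilon_n/4 .$$
In contrast, any minimizer of a single $f_i$ has expected excess population risk at most $\Delta N/n$.

**Local steps and momentum do not change the order of the exponent.** Fix $N$. By Corollary 1, the worst-case value of $L\cdot\mathrm{Stab}+\mathcal E_O$ is at least $c\Delta n^{-C/\kappa}/N$, even after tuning. Gradient descent stopped at $t=\lfloor\frac12\log_2n\rfloor$ achieves $C\Delta n^{-c/\kappa}$. For general smooth losses, apply the corollary with $\kappa=C\log n$. With Theorem 1(i), this shows that the best value of $L\cdot\mathrm{Stab}+\mathbb E\|\nabla f\|^2/L$ is $\Theta(\Delta/\log n)$.

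**Sampling is an essentially optimal stabilizer.** When the exponential term is large, the frontier is $1/N$ up to factors polynomial in the accuracy and conditioning. More data per client does not lower it in this regime. The ability to sample smaller parts of the data does.

## 4 Discussions

**PL does not substitute for convexity.** If the losses in $\mathcal L(L,\Delta,\kappa)$ are also convex, ridge regularization gives $\mathrm{Stab}=O((\kappa\Delta/\varepsilon)^2\Delta/(Ln^2))$ by the argument of Bousquet and Elisseeff (2002). Without convexity, reaching error $\varepsilon_n$ already forces $\mathrm{Stab}\ge c(\Delta/L)\,n^{-1-C/\kappa}$ for every algorithm. Charles and Papailiopoulos (2018) asked for a rule that selects PL minimizers consistently across neighboring datasets. Theorem 2 rules out any dimension-free rule with displacement $O(1/n)$, even a randomized one that returns only $\varepsilon_n$-approximate minimizers.

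**Stability and test loss are different targets.** Our loss generalizes well although every accurate algorithm is unstable. Model stability therefore cannot be the whole explanation of generalization under PL.

We do not use the generalization inequality in Theorem 1 of Zeng et al. (2024), which needs an additional variance term. For mean estimation with squared loss, its left side has order $1/n$ and its right side has order $1/n^2$. Corollary 1 concerns the sum that Libra minimizes. Corollary 2 concerns the population risk itself.

## 5 Conclusion

We determined how model stability trades against optimization for smooth non-convex losses, with and without the PL condition. In high dimension, the exponential sensitivity of gradient descent is forced by the problem. Early stopping and client sampling together attain the frontier, up to the factors in Theorem 3.

---

# Appendices

- Appendix A covers related works and limitations.
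- Appendix B proves Theorem 1.
- Appendix C constructs the hard loss.
- Appendix D proves Theorems 2 and 3 and both corollaries.

## A. Related Works & Limitations

### Related Works

**Stability lower bounds.** Lower bounds are known for particular methods, including SGD on nonsmooth or non-convex losses (Bassily et al. 2020; Zhang et al. 2021) and Nesterov's method (Attia and Koren 2021). Chen, Jin, and Yu (2018) derive algorithm-independent trade-offs for convex losses from statistical lower bounds. Chakraborty, Luo, and Barber (2026) determine stability-constrained minimax rates for mean estimation and regression. These algorithm-independent trade-offs are polynomial. We know of no published superpolynomial lower bound on on-average model stability that applies to all algorithms.

**Stability under PL.** Positive results include Charles and Papailiopoulos (2018), Nikolakakis et al. (2022) and Vary et al. (2026). Nguyen-Cung and Nguyen (2026) give a PL example in which an unrestricted choice of empirical minimizer is unstable. Our bound applies to the best choice.

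**Reproducibility and stable algorithms.** Ahn et al. (2022) study the deviation between runs in convex optimization. Impagliazzo et al. (2022) require identical outputs on independent datasets, and $\mathrm{Rep}$ is a mean-square relaxation of that notion. Obstructions to stable algorithms also serve as evidence of computational hardness in random problems (e.g., Gong et al. 2026). Our loss needs only $O(\kappa\log(\Delta/\varepsilon))$ gradient steps.

**Borrowed techniques.** Chains whose gradient stays large until the last link come from Carmon et al. (2020). Geometrically scaled PL chains appear in Yue, Fang, and Lin (2023). Appendix D adapts the fingerprinting method (Bun, Ullman, and Vadhan 2014; Steinke and Ullman 2017). The Moreau envelope is used as in Davis and Drusvyatskiy (2019). To our knowledge, the relay is new.

### Limitations

The hard loss has dimension exponential in the word length $R$, and we make no claim for a fixed dimension or a specific architecture. The constants are large, so small condition numbers are not covered. The $1/N$ branch of Theorem 3 is tight only up to the displayed polynomial factors.

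## B. Upper Bounds by Early Stopping and Client Sampling

A nonnegative $L$-smooth function $h$ satisfies $\|\nabla h\|^2\le2Lh$.

**Proof of Theorem 1(i).** The descent inequality $f(x^{t+1})\le f(x^t)-\|\nabla f(x^t)\|^2/(2L)$ gives $f(x^t)\le\Delta$ and both convergence claims. For the runs on $\mathcal D$ and $\mathcal D^{(j)}$,
$$\|x^{t+1}-\tilde x^{t+1}\|\le2\|x^t-\tilde x^t\|+\frac{\|\nabla\ell(x^t;z_j)\|+\|\nabla\ell(\tilde x^t;\tilde z_j)\|}{nL}.$$
The two gradient norms have the same law. Their mean square, averaged over $j$, is at most $2L\Delta$. By Minkowski's inequality, $\sqrt{\mathrm{Stab}_{t+1}}\le2\sqrt{\mathrm{Stab}_t}+\sqrt{8\Delta/L}/n$, which gives the claim. ∎

**Proof of Theorem 1(ii).** Run $T=\lceil16G^2\rceil$ rounds of $x^{t+1}=x^t-\eta\nabla f_{i_t}(x^t)$, with independent uniform $i_t$ and $\eta=1/(L\sqrt T)$. Output $x^t$ for a uniform $t<T$. Smoothness gives
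$$\mathbb Ef(x^{t+1})\le(1+1/T)\,\mathbb Ef(x^t)-\eta\,\mathbb E\|\nabla f(x^t)\|^2 .$$
Hence $\mathbb Ef(x^t)\le 3\Delta$ and $\frac1T\sum_t\mathbb E\|\nabla f(x^t)\|^2\le4L\Delta/\sqrt T\le\gamma^2$. Splitting $x^t$ into its drift and martingale parts gives $\mathbb E\|x^t\|^2\le20\sqrt T\Delta/L$.

The two runs agree unless the client holding $z_j$ is selected. This happens for at most a fraction $T/N$ of the indices $j$. Given the seed, the two outputs have the same law. So $\mathrm{Stab}\le4(T/N)\cdot20\sqrt T\Delta/L$. ∎

## C. Construction of the Hard Loss

The construction has three steps:

- **Step 1:** Build a relay that turns short words into long words.
- **Step 2:** Embed it in a stage that preserves correlation with the data.
- **Step 3:** Chain the stages and smooth them into a PL loss.

### Auxiliary Lemmas

Fix a large integer $p$. A *literal* is a pair $(i,\sigma)\in[p]\times\{\pm1\}$. Let $W_t$ be the set of *words of level $t$*, meaning sequences of $2^t$ literals with distinct indices.

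Vectors in $\mathbb R^{W_t}$ have Euclidean norm $|\cdot|$. Their products, quotients, roots and inequalities are entrywise, with $0/0=0$. For $u\in\mathbb R^p$ we use the normalized norm $|u|^2=\frac1p\sum_iu_i^2$ and its inner product. We need four operations.

- **Score.** Put $X_u(w)=2^{-t}\sum_{(i,\sigma)\in w}\sigma u_i$. Functions of words act on vectors by multiplication.
- **Splitting.** A word of level $t$ consists of $2^{t-t'}$ consecutive words of level $t'\le t$. The vector $\nu^\downarrow$ shares the mass $\nu(w)$ equally among these blocks. The target level will be clear from context. Splitting is linear, monotone, transitive and mass-preserving.
- **Load.** For $\nu\ge0$, put $\operatorname{load}(\nu)=p\,2^{-t}\max_i\sum_{w\ni i}\nu(w)$, where $w\ni i$ means that $w$ uses index $i$. Splitting preserves load.
- **Concatenation.** For $a\in\mathbb R^{W_t}$ and $ww'\in W_{t+1}$, put $(a*a)(ww')=a(w)a(w')$.

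**Lemma 1.** For $a\in\mathbb R_+^{W_t}$:

(a) $|X_ua|^2\le\operatorname{load}(a^2)\,|u|^2$.

(b) $((a*a)^2)^\downarrow\le|a|^2a^2$ and $|a*a|^2\ge|a|^2\big(|a|^2-4^t\operatorname{load}(a^2)/p\big)$.

*Proof.* For (a), multiply $X_u(w)^2\le2^{-t}\sum_{i\in w}u_i^2$ by $a(w)^2$ and sum. The first part of (b) follows by summing over the other half of a word. For the second, pairs of words sharing an index have total mass at most $\sum_i(\sum_{w\ni i}a(w)^2)^2\le(2^t\operatorname{load}(a^2)/p)\cdot2^t|a|^2$. ∎

**Lemma 2 (Growth direction).** For vectors $o,g\ge0$, put $h=o^2/(o+g)$ and $\nu=hg$. Then, for $s\ge0$,
$$0\le h\le o,\qquad\nu\le o^2,\qquad\langle o,h\rangle+\|\nu\|_1=|o|^2,\qquad(g+sh)^2-g^2\le(2s+s^2)o^2 .$$

*Proof.* All four claims follow from $ho+hg=o^2$. ∎

A point of a convex set is *$e$-stationary* for a function $U$ if $\dot U\le\langle e,\dot\zeta\rangle$ along every feasible curve $\zeta(s)$ that starts there. Dots denote right derivatives at $s=0$. This holds whenever $\nabla U-e$ lies in the normal cone.

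### Step 1: The Relay

A *relay of order $j$* has an input $a\in\mathbb R_+^{W_t}$, a list $r$ of nonnegative vectors called *registers*, and a reward $Q(a,r)$. One register $b$, of level $t+2^j$, is its output. Set
$$\eta_j=2^{2j/3},\qquad\alpha_j=2^{-1-j/6},\qquad d_j=\eta_j(1+100/\alpha_j),\qquad q_0=1,\qquad q_j=2q_{j-1}+3d_j .$$
Since $d_j\le C2^{5j/6}$, we have $q_j\le C2^j$.

**Order $0$.** The only register is $b$. The constraint is $(b^2)^\downarrow\le a^2$, and
$$Q=\frac{\langle a*a,b\rangle}{|a|}+\frac{q_0}2|b|^2 .$$

**Order $j\ge1$.** Create registers $g_0,g_1,g_2$ of levels $t$, $t+2^{j-1}$, $t+2^j$, with $b=g_2$. For $k=0,1$, attach a relay of order $j-1$ with input $g_k$, output $o_k$ and reward $Q^{(k)}$. Keep their constraints and add
$$g_0^2+(g_1^2)^\downarrow+(g_2^2)^\downarrow\le a^2. \tag{1}$$
With $\pi_0=d_j$ and $\pi_{k+1}=\pi_k+q_{j-1}+d_j$, so that $\pi_2=q_j$, put
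$$Q=Q^{(0)}+Q^{(1)}+\sum_{k=0}^2\frac{\pi_k}2|g_k|^2+\eta_j\big(\langle a,g_0\rangle+\langle o_0,g_1\rangle+\langle o_1,g_2\rangle\big).$$

A register created at order $j$ has *weight* $2^j$. Let $\|r\|^2$ be the weighted sum of the squared norms of all registers. The constraints imply that no register exceeds the input in norm or in load.

**Lemma 3 (Regularity).**

(a) The feasible pairs $(a,r)$ form a closed convex cone, on which $\|r\|^2\le2^{j+1}|a|^2$.

(b) $Q$ is $2$-homogeneous, and $0\le Q\le C_Q2^j|a|^2$ for an absolute constant $C_Q$. Its gradient is $C$-Lipschitz on the cone in the norm $(2^j|a|^2+\|r\|^2)^{1/2}$.

(c) If $a$ is replaced by $a+sh$ with $h\ge0$ and $r$ is fixed, feasibility persists and $\dot Q\ge-\langle a,h\rangle$.

*Proof.* Each constraint bounds a Euclidean seminorm by one nonnegative coordinate, so the cone is convex. The bounds on $\|r\|$ and $Q$ follow by induction from $\sum_k|g_k|^2\le|a|^2$.

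The term $\langle a*a,b\rangle/|a|$ has Hessian bounded by an absolute constant on $\{|b|\le|a|,\ a\neq0\}$, and its gradient tends to $0$ at the origin. The other terms are quadratic. Each register occurs in boundedly many terms, with coefficients at most $C$ times its weight. This proves (b).

In (c), the only negative contribution arises at order $0$. It equals $-\langle a*a,b\rangle\langle a,h\rangle/|a|^3\ge-\langle a,h\rangle$. ∎

**Lemma 4 (A stationary relay delivers its input).** Fix $a$ and a vector $y\ge0$. Suppose $4^{t'}\operatorname{load}(a^2)/p\le\chi$ for every level $t'$ in the relay. If $r$ is $e$-stationary for $Q+\langle y,b\rangle$, then
$$|a|^2-|b|^2\le\alpha_j|a|^2+C_j\big(\|e\|^2+2^j\chi\big),\qquad\text{where }C_\infty:=\sup_jC_j<\infty .$$

*Proof.* We may assume $a\ne0$. We use induction on $j$. None of the curves below decreases $b$, so the term $\langle y,b\rangle$ contributes a nonnegative derivative.

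*Order $0$.* Let $S=a^2-(b^2)^\downarrow$ and $o=(\sqrt S*\sqrt S)/|a|$. By Lemma 1(b), $(o^2)^\downarrow\le S$. Apply Lemma 2 to $(o,b)$. The curve $b+sh$ is feasible for small $s$, and $\dot Q\ge\langle o,h\rangle+\|\nu\|_1=|o|^2$. Hence $|o|\le\|e\|$.

Lemma 1(b) now gives $\|S\|_1(\|S\|_1-\chi)\le|a|^2\|e\|^2$. Therefore $\|S\|_1\le\chi+|a|\|e\|$. This proves the claim with $\alpha_0=1/2$ and $C_0=1$.

*Order $j\ge1$: little input is unused.* Let $S$ be the slack in (1). Apply Lemma 2 to $(\sqrt S,g_0)$ and move along $g_0+sh$. By Lemma 3(c),
$$\dot Q\ge\eta_j\langle a,h\rangle+(\pi_0-1)\|\nu\|_1\ge\eta_j\|S\|_1 .$$
The velocity has norm at most $(2^j\|S\|_1)^{1/2}$. Thus
$$\|S\|_1\le2^{-j/3}\|e\|^2. \tag{2}$$

*Little mass waits at an inner output.* Fix $k\in\{0,1\}$ and apply Lemma 2 to $(o_k,g_{k+1})$. Put $\mu_s=2s\nu+s^2h^2$. Consider the curve
$$g_{k+1}(s)=g_{k+1}+sh,\qquad o_k(s)=\sqrt{o_k^2-\mu_s},\qquad g_k(s)=\sqrt{g_k^2-\mu_s^\downarrow}.$$
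It is defined for small $s$, since $\mu_s\le o_k^2$ and $(o_k^2)^\downarrow\le g_k^2$. The left side of (1) is unchanged. Both sides of the outermost constraint of inner relay $k$ drop by $\mu_s^\downarrow$. Any other affected constraint only relaxes. So the curve is feasible.

The three velocities are $h$, $-\nu/o_k$ and $-\nu^\downarrow/g_k$. The last two have norm at most $\|\nu\|_1^{1/2}\le|o_k|$. The contributions to $\dot Q$ are as follows.

- The squared-norm terms give $(\pi_{k+1}-\pi_k-q_{j-1})\|\nu\|_1=d_j\|\nu\|_1$.
- Through $g_{k+1}$, the remaining terms give at least $\eta_j\langle o_k,h\rangle-\|\nu\|_1$.
- The gradients of the remaining terms in $o_k$ and $g_k$ have Euclidean norms at most $2\eta_j|a|$ and $4\eta_j|a|$.

Since $\|\nu\|_1\le\eta_j|a|\|\nu\|_1^{1/2}$, we obtain
$$\dot Q\ge\eta_j\Big(|o_k|^2+\frac{100}{\alpha_j}\|\nu\|_1-7|a|\|\nu\|_1^{1/2}\Big)\ge\eta_j\Big(|o_k|^2-\frac{\alpha_j}8|a|^2\Big).$$
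Stationarity bounds this by $\sqrt{3\cdot2^j}\,\|e\|\,|o_k|$. By Young's inequality,
$$|o_k|^2\le\frac{\alpha_j}4|a|^2+3\cdot2^{-j/3}\|e\|^2. \tag{3}$$

*Putting together.* Inner relay $k$ satisfies the hypothesis with $y=\eta_jg_{k+1}$ and the corresponding part of $e$. These two parts are disjoint. By induction,
$$(1-\alpha_{j-1})(|g_0|^2+|g_1|^2)\le|o_0|^2+|o_1|^2+C_{j-1}(\|e\|^2+2^j\chi).$$
Also $|a|^2-|b|^2=\|S\|_1+|g_0|^2+|g_1|^2$. With (2), (3) and $\alpha_{j-1}\le1/2$, the claim follows for
$$C_j=\frac{C_{j-1}+7\cdot2^{-j/3}}{1-\alpha_{j-1}} .$$
This sequence is bounded because $\sum_j\alpha_j$ and $\sum_j2^{-j/3}$ converge. ∎

### Step 2: One Stage

Fix $H=2^J$ and a number of stages $m\ge1$. Put $t_k=13+kH$. Define the absolute constants
$$B_1=12(C_Q+2),\qquad B_2=40B_1,\qquad B_3=100(B_1+C_Q+1),\qquad M=80(2B_3+1).$$
Choose $0<\delta\le1/250$ with $2C_\infty\delta^2\le1/180$. Take $p$ so large that $\chi:=2M^m4^{t_m}/p$ satisfies $H\chi\le\delta^2$.

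**Filters.** For $u\in[-1,1]^p$, let $Z_u=X_u-|u|^2$. Define decreasing thresholds $\tau_i=-\frac1{20}+\frac{2^{-i}}{40}$. Let $\psi$ be a fixed smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. On words of any level, put
$$\Gamma_k=\psi\Big(\frac{Z_u-\tau_{2k+1}}{\tau_{2k}-\tau_{2k+1}}\Big),\qquad D_k=\Big(\frac{(\tau_{2k-1}-Z_u)_+}{\tau_{2k-1}-\tau_{2k}}\Big)^2 .$$
Then $D_k\Gamma_{k-1}=0$, and $D_k\ge1$ wherever $\Gamma_k<1$. Let
$$\mathcal Y_k=\{y\in\mathbb R_+^{W_{t_k}}:\ |y|\le1,\ \operatorname{load}(y^2)\le2M^k\}.$$
For $y_k\in\mathcal Y_k$, write $V_k=\langle y_k,\Gamma_ky_k\rangle$. This measures the mass on well-correlated words.

**The source.** For $w\in W_{13}$, define
$$y_0(w)=\prod_{(i,\sigma)\in w}\frac{1+\sigma u_i}{\sqrt{2p(1+|u|^2)}} .$$
Then $y_0^2$ is the law of $2^{13}$ independent literals, restricted to the event that their indices are distinct. Each index has probability at most $2/p$, so $y_0\in\mathcal Y_0$.

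A literal has mean score $2|u|^2/(1+|u|^2)\ge|u|^2$. By Chebyshev's inequality, $Z_u<\tau_0$ has probability at most $1600/2^{13}<1/4$. A repeated index has probability at most $\chi<1/4$. Hence $V_0\ge1/2$.

The map $u\mapsto y_0$ is the restriction of a fixed tensor power of a normalized affine map, whose normalizer is bounded away from zero. Its first two derivatives are therefore bounded by absolute constants.

**The stage objective.** For $1\le k\le m$, let $\zeta_k=(a_k,r_k,y_k)$. Here $a_k\in\mathcal Y_{k-1}$, $y_k\in\mathcal Y_k$, and $r_k$ is feasible for a relay of order $J$ with input $a_k$ and output $b_k$. These triples form a compact convex set $\mathcal K_k$. On it,
$$\|\zeta_k\|^2:=H|a_k|^2+\|r_k\|^2+H|y_k|^2\le4H .$$
With $P_k=B_2\langle a_k,D_ka_k\rangle$, define
$$\Psi_k=H\Big(B_3(0.99-V_k)+P_k-B_1\langle a_k,y_{k-1}\rangle-\langle b_k,y_k\rangle\Big)-Q(a_k,r_k).$$
The choice of $B_3$ gives
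$$\Psi_k\ge HB_3(0.98-V_k). \tag{4}$$
For $e=(e_a,e_r,e_y)$, put $[e]=\|e_r\|+(\|e_a\|+\|e_y\|)/\sqrt H$, using the weighted norms.

**Lemma 5 (A stage has no bad stationary point).** Fix $u$ and $y_{k-1}$. Suppose $\zeta_k$ is $e$-stationary for $-\Psi_k$ on $\mathcal K_k$.

(a) $\Psi_k\le CH(1+[e])$.

(b) If $V_{k-1}\ge1/2$ and $[e]\le\delta$, then $\Psi_k<0$.

*Proof.* Drop the index from $a_k,r_k,b_k,y_k$. Move $(a,r)$ linearly toward the feasible point $(\Gamma_{k-1}y_{k-1},0)$. Since $D_k\Gamma_{k-1}=0$, we have $\dot P_k=-2P_k$. Homogeneity and Lemma 3(c) give $\dot Q\ge-2C_QH-1$. Also $\langle e,\dot\zeta_k\rangle\le2H[e]$. Hence
$$2P_k+B_1(V_{k-1}-|a|)\le2C_Q+2+2[e]. \tag{5}$$
Part (a) follows because $\Psi_k\le H(B_3+P_k)$.

Under the assumptions of (b), inequality (5) gives $|a|\ge1/3$ and $P_k\le B_1$. Lemma 4 then gives $|b|^2\ge\frac1{18}-\frac1{180}=\frac1{20}$.

The score of a word is the average score of its blocks, and $D_k$ is convex in the score. Since $(b^2)^\downarrow\le a^2$, Jensen's inequality gives $\langle b,D_kb\rangle\le\langle a,D_ka\rangle\le1/40$. So $o=b\,\mathbf 1\{\Gamma_k=1\}$ satisfies $|o|^2\ge1/40$.

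Apply Lemma 2 to $(o,y)$. Put $\beta=\|\nu\|_1+1/M$ and
$$y(s)=\frac{y+sh}{\sqrt{1+2s\beta+s^2}} .$$
This curve stays in $\mathcal Y_k$. Indeed, $|y+sh|^2\le1+2s\|\nu\|_1+s^2$, and the load of $(y+sh)^2$ is at most $2M^k+(2s+s^2)\,2M^{k-1}$. The velocity $h-\beta y$ has Euclidean norm at most $3$. Stationarity gives
$$3\delta\ \ge\ -\frac{\dot\Psi_k}{H}\ \ge\ \big(2B_3(1-V_k)-1\big)\|\nu\|_1+\langle o,h\rangle-\frac{2B_3+1}M .$$
If $\Psi_k\ge0$, then $B_3(1-V_k)\ge B_3/100-P_k\ge1$. The right side is then at least $|o|^2-\frac1{80}\ge\frac1{80}>3\delta$, a contradiction. ∎

### Step 3: Assembling a Smooth PL Loss

Let $\xi=(u,\zeta_1,\dots,\zeta_m)$ range over $\mathcal K=[-1,1]^p\times\prod_k\mathcal K_k$. For an absolute constant $\omega\le1/2$ fixed below, give the ambient space the Euclidean structure
$$\|\xi\|^2=H|u|^2+\sum_{k=1}^m\omega^k\|\zeta_k\|^2 .$$
Then $0\in\mathcal K$, and $\|\xi\|^2\le5H$ on $\mathcal K$. For $\lambda\in[0,1]^m$, write $\Psi^\lambda=\sum_k\omega^k\lambda_k\Psi_k$.

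**Lemma 6 (Weak convexity).** There are absolute constants $B\ge1$ and $\rho\ge2$ such that the following holds if $\omega B^2\le1/2$. For every $\lambda$, the function $\Psi^\lambda+\frac\rho2\|\cdot\|^2$ is convex on $\mathcal K$, and $\|\nabla_u\Psi^\lambda\|^2\le H\sum_k\omega^k\lambda_k^2$.

*Proof.* Differentiate along a segment in $\mathcal K$. Both $V_k$ and $P_k$ have the form $\langle y,\varphi(Z_u)y\rangle$ with $\operatorname{load}(y^2)\le2M^k$. On the range $[-2,1]$ of $Z_u$, the function $\varphi'$ is bounded and Lipschitz with constant $C16^k$.

We have $\dot Z=X_{\dot u}-2\langle u,\dot u\rangle$ and $\ddot Z=-2|\dot u|^2$. Lemma 1(a) gives $|\dot Zy|\le CM^{k/2}|\dot u|$. So the first derivative through $u$ is at most $(CM)^k|\dot u|$ in absolute value. Almost everywhere, the second derivative differs from $2\langle\dot y,\varphi(Z_u)\dot y\rangle$ by at most $(CM)^k(|\dot y||\dot u|+|\dot u|^2)$.

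The term $2\langle\dot y,\varphi(Z_u)\dot y\rangle$ is nonnegative for $P_k$ and at most $2|\dot y|^2$ for $V_k$. The other terms of $\Psi_k$ are bilinear, or are controlled by Lemma 3(b) and the smoothness of $y_0$. Thus, for an absolute $B$ and with $\dot\zeta_0=0$,
$$\ddot\Psi_k\ge-C\big(\|\dot\zeta_k\|^2+\|\dot\zeta_{k-1}\|^2+B^{2k}H|\dot u|^2\big),\qquad\|\nabla_u\Psi_k\|\le B^k\sqrt H .$$
Multiply by $\omega^k\lambda_k$ and sum. For the gradient bound, apply Cauchy–Schwarz. ∎

Fix $\omega=\min\{1/(2B^2),\,1/M,\,\delta^2/(8B_1^2)\}$. Define
$$\Phi(x)=\min_{\xi\in\mathcal K}\Big\{\sum_{k=1}^m\omega^k(\Psi_k(\xi))_++\rho\|x-\xi\|^2\Big\}.$$
The sum equals $\max_\lambda\Psi^\lambda$, so adding $\frac\rho2\|\cdot\|^2$ makes it convex. We use the standard properties of the Moreau envelope of such a function (Davis and Drusvyatskiy 2019): the minimizer $\xi(x)$ is unique, and $\Phi$ is differentiable with $\nabla\Phi(x)=2\rho(x-\xi(x))$. The minimized objective is $\rho$-strongly convex, so $\xi(\cdot)$ is $2$-Lipschitz.

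Let $x_u$ denote the $u$-block of $x$. For $z\in\{\pm1\}^p$ and $v\in[-1,1]^p$, put
$$\ell(x;z)=\Phi(x)+\rho H|x_u-z|^2,\qquad E_v(x)=\Phi(x)+\rho H|x_u-v|^2 .$$
Any average of losses with data mean $v$ equals $E_v+\rho H(1-|v|^2)$.

**Proposition 1.** There is an absolute constant $C_0$ such that the following hold.

(a) The loss is nonnegative and $8\rho$-smooth. Moreover, $\rho H\le\ell(0;z)\le C_0H$ and $\|x\|^2\le10H+\Phi(x)$.

(b) $E_v\le C_0H\|\nabla E_v\|^2$ everywhere, and $\min E_v=0$.

(c) Let $y(x)$ be the $y_m$-block of $\xi(x)$, and let $\hat E=E_v(x)/(\omega^mH)$. Then
$$\|x-x'\|^2\ge\tfrac14\omega^mH\,|y(x)-y(x')|^2,\qquad\langle y(x),X_vy(x)\rangle\ge|v|^2-\tfrac1{10}-4\sqrt{\hat E}-2\hat E .$$

*Proof.* Part (a) follows from the envelope properties, the bound $\Psi_k(0)\le B_3H$, and $\|\xi\|^2\le5H$.

**Multipliers.** For (b), write $\xi=\xi(x)$ and $g=\nabla\Phi(x)$, with blocks $g_u$ and $g_\zeta=(g_1,\dots,g_m)$. Apply the minimax theorem to $\Psi^\lambda(\xi)+\rho\|x-\xi\|^2$. It gives $\lambda\in[0,1]^m$ such that:

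- $\lambda_k=1$ if $\Psi_k(\xi)>0$, and $\lambda_k=0$ if $\Psi_k(\xi)<0$;
- $g-\nabla\Psi^\lambda(\xi)$ is normal to $\mathcal K$ at $\xi$.

Set $\lambda_{m+1}=0$. In the norm of stage $k$, the vector $\nabla_{\zeta_k}\Psi_{k+1}$ has length at most $B_1\sqrt H$, and it lies in the $y_k$-block. If $\lambda_k>0$, then $\zeta_k$ is $e_k$-stationary for $-\Psi_k$, where $\lambda_ke_k=\omega\lambda_{k+1}\nabla_{\zeta_k}\Psi_{k+1}-g_k$. Hence
$$\lambda_k[e_k]\le2\|g_k\|+B_1\omega\lambda_{k+1}. \tag{6}$$

**Bounding the stages.** Let $k^*$ be the first index with $V_{k^*}<1/2$, or $m$ if there is none. For $k\le k^*$, Lemma 5(b) and (6) give $\delta\lambda_k\le2\|g_k\|+B_1\omega\lambda_{k+1}$. If $k^*<m$, then $\lambda_{k^*}=1$ by (4). Therefore $\Theta:=\sum_k\omega^k\lambda_k^2$ satisfies
$$\Theta\le2\sum_{k\le k^*}\omega^k\lambda_k^2\le\frac{16}{\delta^2}\|g_\zeta\|^2+\frac{4B_1^2\omega}{\delta^2}\Theta .$$
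The choice of $\omega$ gives $\Theta\le C\|g_\zeta\|^2$.

If $\Psi_k>0$, then $\lambda_k=1$. Lemma 5(a) and (6) then give $\Psi_k\le CH(\lambda_k^2+\|g_k\|^2)$. Summing,
$$\sum_k\omega^k(\Psi_k)_+\le CH\|g_\zeta\|^2\le CH\|\nabla E_v\|^2 .$$

**Bounding the $u$-block.** We have $\nabla_uE_v=2g_u+2\rho(u-v)$. The vector $g_u-\nabla_u\Psi^\lambda$ is normal to the cube at $u$, so its inner product with $u-v$ is nonnegative. By Lemma 6,
$$2\rho\|u-v\|\le\|\nabla_uE_v\|+2\sqrt{H\Theta}\le C\sqrt H\,\|\nabla E_v\| .$$
Bounds of the same form follow for $\|g_u\|$ and $\|x_u-v\|$. Since
$$E_v=\sum_k\omega^k(\Psi_k)_++\frac{\|g\|^2}{4\rho}+\rho\|x_u-v\|^2,$$
the inequality in (b) follows. By (a), $E_v$ is coercive. At a minimizer its gradient vanishes, so its minimum is $0$.

**Reading off the words.** The first claim of (c) holds because $\xi(\cdot)$ is $2$-Lipschitz. For the second, note that $X_u\ge(|u|^2-\frac1{20})\Gamma_m-(1-\Gamma_m)$ on every word. By (4), $1-V_m\le0.02+\hat E$. Hence
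$$\langle y,X_uy\rangle\ge|u|^2-\tfrac1{20}-2(1-V_m)\ge|u|^2-0.09-2\hat E .$$
Finally, $H|u-v|^2\le2E_v/\rho$, so $|u-v|^2\le\omega^m\hat E$. Lemma 1(a) and $M\omega\le1$ give $|\langle y,X_{u-v}y\rangle|\le\sqrt{2\hat E}$. Also $|u|^2\ge|v|^2-2\sqrt{\hat E}$. ∎

## D. From Long Words to Instability

### Model Stability Analysis

For $\theta\in[-1,1]^p$, let $\mathcal P_\theta$ be the law on $\{\pm1\}^p$ with independent coordinates and mean $\theta$. Draw $\theta$ uniformly and let all clients sample from $\mathcal P_\theta$. Let $v_i$ be the mean of client $i$, and let $v$ be the overall mean. Since $v_i$ determines $f_i$, every algorithm is a function of $v_1,\dots,v_N$ and the seed.

**Lemma 7 (Fingerprinting).** Let $R=2^t$. Let $y(\mathcal D)$ be a function of the client means and the seed, with values in the unit ball of $\mathbb R^{W_t}$. Suppose $\mathbb E\langle y,X_vy\rangle\ge1/6$. Put $\mathsf S=\frac1n\sum_j\mathbb E|y(\mathcal D)-y(\mathcal D^{(j)})|^2$.

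(a) $\mathbb E|y(\mathcal D)-y(\tilde{\mathcal D})|^2\ge c\min\{1,R/n\}$.

(b) If $R\ge10^6n^3$, then $\mathsf S\ge1/(120N)$. This remains true if $y$ is selected, as a function of $\theta$, from at most $n^2$ such maps.

(c) $\mathsf S\ge c\min\{R^{1/3}/n^2,\,1/N\}$.

*Proof.* Given the data, the coordinates of $\theta$ are independent rescaled Beta variables. Their mean vector is $\hat\theta=nv/(n+2)$, and each has variance at most $1/n$. Thus
$$X_{v-\theta}=\frac2{n+2}X_v+X_{\hat\theta-\theta}. \tag{7}$$
Given the data and the seed, each $X_{\hat\theta-\theta}(w)$ has mean $0$ and variance at most $1/(nR)$.

(a) Write $U=X_{v-\theta}$ and $\tilde y=y(\tilde{\mathcal D})$. By (7),
$$\mathbb E\langle y,Uy\rangle\ge\frac1{9n},\qquad(\mathbb E|Uy|^2)^{1/2}\le\frac2n+\frac1{\sqrt{nR}} .$$
Given $\theta$ and $\tilde y$, each $U(w)$ has mean $0$ and variance at most $1/(nR)$. Therefore
$$\frac1{9n}\le\mathbb E\langle y-\tilde y,\,U(y+\tilde y)\rangle\le(\mathbb E|y-\tilde y|^2)^{1/2}\Big(\frac2n+\frac2{\sqrt{nR}}\Big).$$

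(b) Let $j$ be a uniform sample index, and let $i(j)$ be its client. For an event $A$ that may depend on a word, put $\mathbb Q(A)=\mathbb E\sum_wy(w)^2\mathbf 1_A$. This measure has mass at most $1$, and the hypothesis gives $\mathbb Q(X_v\ge1/12)\ge1/12$.

Apply Chebyshev's inequality to each candidate map and sum. This gives
$$\mathbb Q\Big(|X_{\hat\theta-\theta}|>\frac1{36n}\Big)\le n^2\cdot\frac{36^2n}{R}\le\frac1{24}.$$
By (7), $\mathbb Q(X_{v-\theta}\ge\frac1{36n})\ge\frac1{24}$. On this event some client has $X_{v_i-\theta}\ge\frac1{36n}$. Hence
$$\mathbb Q\Big(X_{v_{i(j)}-\theta}\ge\frac1{36n}\Big)\ge\frac1{24N}.$$
Condition on $j$, $\theta$, the client means and the seed. Then $y$ is fixed, and $z_j$ has independent coordinates with mean vector $v_{i(j)}$. So
$$\mathbb Q\Big(|X_{z_j-v_{i(j)}}|>\frac1{72n}\Big)\le\frac{72^2n^2}R\le\frac1{120N}.$$
Let $\Pi$ project onto the words with $X_{z_j-\theta}\ge\frac1{72n}$. We have shown that $\mathbb E|\Pi y(\mathcal D)|^2\ge4/(120N)$.

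Given $j$ and $\theta$, the vector $y(\mathcal D^{(j)})$ is independent of $z_j$. Chebyshev's inequality then gives $\mathbb E|\Pi y(\mathcal D^{(j)})|^2\le1/(120N)$. The triangle inequality in $L^2$ proves (b).

(c) Apply the Efron–Stein inequality to each coordinate of $y$, conditionally on $\theta$ and the seed. It gives $\mathbb E|y-\tilde y|^2\le n\mathsf S$. By (a), $\mathsf S\ge c\min\{n,R\}/n^2$. If $R<10^6n^3$, this is at least $cR^{1/3}/n^2$. Otherwise use (b). ∎

### Trade-off Analysis

**Proof of Theorem 2.** Let $H$ be the largest power of two with $H\le\kappa/(16\rho C_0)$. Let $m$ be the largest integer with $\omega^m\ge10^4C_0\,\varepsilon/\Delta$. The assumptions ensure $H,m\ge1$. They also give
$$R:=2^{t_m}\ge2^{mH}\ge(\Delta/\varepsilon)^{c\kappa}.$$
Use the rescaled loss $A_1\ell(A_2x;z)$, where $A_1=\Delta/(C_0H)$ and $A_2^2=L/(8\rho A_1)$. By Proposition 1(a,b), it belongs to $\mathcal L(L,\Delta,\kappa)$.

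For an output $x$, put $y=y(A_2x)$. If $\mathcal E_O\le\varepsilon$ for every $\theta$, then $\mathbb E\hat E\le10^{-4}$. Also $\mathbb E|v|^2\ge\mathbb E|\theta|^2=1/3$. So Proposition 1(c) gives $\mathbb E\langle y,X_vy\rangle\ge1/6$, and
$$\|x-x'\|^2\ge\frac{\omega^mH}{4A_2^2}|y-y'|^2\ge\frac\varepsilon L|y-y'|^2. \tag{8}$$
Lemma 7 gives both bounds on average over $\theta$, and hence for the supremum. ∎

**Proof of Theorem 3.** The upper bounds follow from Theorem 1. For the second PL upper bound, take $G=\kappa\Delta/(2\varepsilon)$ and use the PL inequality.

The PL lower bound is Theorem 2. For the last lower bound, let $c_1<1$ be an admissible value of $\varepsilon/\Delta$ in Theorem 2, and take $\kappa=2c_1G$. The PL inequality turns $\mathbb E\|\nabla f\|^2\le\gamma^2$ into $\mathcal E_O\le c_1\Delta$, so Theorem 2 applies. ∎

**Proof of Corollary 1.** Use the loss above with $\varepsilon=\varepsilon_n$. Choose the constants in $\varepsilon_n$ so that $R\ge10^6n^3$. Suppose that for every $\theta$ some member has $\mathcal E_O\le\varepsilon_n$ and $\mathrm{Stab}\le\varepsilon_n/(240LN)$. Select the first such member. The selected map satisfies the hypothesis of Lemma 7(b), while (8) gives $\mathsf S\le1/(240N)$. This is a contradiction. ∎

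**Proof of Corollary 2.** Proposition 1(a) and $\mathbb Ef_i(x_i)\le\Delta$ give $\mathbb E\|x_i\|^2\le C\Delta/L$. Given $\theta$ and the seed, the local models are independent. Their average $\bar x$ therefore has $\mathrm{Rep}\le C\Delta/(LN)$.

We have $E_v\le2E_\theta+2\rho H|v-\theta|^2$, $\ \mathbb E|v-\theta|^2\le1/n$ and $A_1\rho H\le\Delta$. Hence
$$\mathcal E_O\le2\big(\mathbb EF(\bar x)-\min F\big)+2\Delta/n .$$
Suppose the excess population risk were at most $\varepsilon_n/4$ for every $\theta$. Since $n\ge N\ge C\Delta/\varepsilon_n$, we would have $\mathcal E_O\le\varepsilon_n$. As $R\ge n$, Lemma 7(a) and (8) would give $\mathrm{Rep}\ge c\,\varepsilon_n/L$ for some $\theta$. This contradicts the bound on $\mathrm{Rep}$ when $N\ge C\Delta/\varepsilon_n$.

Finally, before rescaling, a minimizer of $f_i$ has $\Phi=0$ and $u$-block equal to $v_i$. Its expected excess population risk is $A_1\rho H\,\mathbb E|v_i-\theta|^2\le\Delta N/n$. ∎
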